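# Approximating Symmetric Fare Structures on Minor-Free Networks by Three Nested Zone Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fare structure may assign any price to any path, and passengers may split or elongate their tickets. We ask how complicated the resulting cheapest ticket prices can be. We assume only that the network is undirected and has no $K_h$ minor, and that a path costs the same in both directions.

We show that the cheapest ticket prices are reproduced, up to a factor depending only on $h$, by single tickets in a combination of *three* nested zone tariffs. Two tariffs do not suffice, even on planar networks. With $h^{O(1)}$ tariffs the factor becomes an absolute, though large, constant. A constant factor requires polynomially many tariffs in the worst case.

The proofs rest on a coloring theorem for connected sets. It also shows that vertex-weighted region intersection graphs over $K_h$-minor-free graphs have Assouad–Nagata dimension at most $2$ and padded decompositions with parameter $O(\log h)$. Both bounds are optimal.

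## 1 Introduction

Transport operators charge by distance, by zones, or by mixtures of these with many special rules. Schöbel and Urban [SU21] describe all such systems by one definition: a fare structure is a function that gives every path a price. A passenger may cover a journey with several tickets, and may use only part of each. They then study the cheapest ticket problem for one fare strategy after another. Shortest path techniques solve it in many cases, but it is NP-hard if every zone is counted only once.

This leaves open what can be said about *all* fare structures. Does the general definition allow prices that are essentially different from those of simple tariffs? The question matters for fare design, which searches within a few simple strategies. It also matters for route choice models, which need a compact description of prices.

We answer it with two ingredients that already occur, in a basic form, in [SU21].

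- **Nested zone tariff:** The zones are connected, and any two are disjoint or contained in one another. A journey costs the flat price of the smallest zone containing it, as within a metropolitan zone.
- **Combined fare structure:** Several tariffs are offered, and the passenger picks the cheapest.

Our main result, Theorem 17, concerns networks without a $K_h$ minor and fare structures that are symmetric, i.e., independent of the direction of travel. Every such fare structure is approximated by a combination of few nested zone tariffs. Neither the number of tariffs nor the factor depends on the size of the network or on the fare rules. Table 1 lists the bounds. The factors are too large for direct use in practice, and we have not optimized them.

**Table 1:** Overview of the results for symmetric fare structures.

| network | number of tariffs | factor | holds for |
|---|---|---|---|
| no $K_h$ minor | $3$ | $2^{h^{O(1)}}$ | every fare structure |
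| no $K_h$ minor | $h^{O(1)}$ | $1364$ | every fare structure |
| planar | $168$ | $196$ | every fare structure |
| $n\times n$ grid | $2$ | at least $(n-1)/2$ | some fare structure |
| with a $K_h$ minor | at least $\frac12\lfloor h^{1/(2\beta+2)}\rfloor$ | $\beta\in\mathbb N$ | some fare structure |

The design of zone tariffs is studied in [HS04, OB17], and a general framework for price-sensitive routing is given in [EB19]. We know of no earlier approximation theorem for arbitrary symmetric fare structures.

The closest results come from metric graph theory. Covers of minor-free graphs by sets of small diameter go back to [KPR93]. Such graphs have asymptotic dimension at most $2$ [BBE+24] and even Assouad–Nagata dimension at most $2$ [Liu25, Dis23]. Conroy and Filtser [CF25] construct covers with $h^{O(1)}$ overlap and constant loss in diameter, and deduce padded decompositions with parameter $O(\log h)$. These results concern shortest path metrics, i.e., prices that add up along edges. General ticket prices do not behave like this: one cheap ticket may cross the whole network, while each of its parts costs as much as the whole.

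Tickets behave instead like the regions of a *region intersection graph* [Lee17], for which much less is known. Over $K_h$-minor-free graphs, Abrishami et al. [ABD+26] bound the asymptotic dimension by $2^{h-2}-1$. Davies et al. [DRSW26] use this to treat vertex weights and to obtain padded decompositions. A bound depending on the excluded graph also holds for graphs without a fat minor [CH26]. In the unweighted planar case, dimension $2$ follows from a quasi-isometry to planar graphs [Dav25, CCTZ25], and a minor-free version of that quasi-isometry is announced in [Dav25]. We obtain dimension $2$ and padding parameter $O(\log h)$ for every $h$ and all positive vertex weights (Corollary 20). The only deep result we use is the graph minor structure theorem with polynomial bounds [GSW25]. It is not needed for planar networks.

Section 2 contains the definitions. Section 3 reduces the approximation of fare structures to a coloring problem, which Section 4 solves. Section 5 derives the main result, the lower bounds, and the consequences for region intersection graphs. Section 6 concludes.

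## 2 Fare Structures and Nested Zone Tariffs

We use the model of [SU21]. A *public transport network* (PTN) is a finite, simple, connected, undirected graph $(V,E)$ whose vertices are called stations. A vertex set is *connected* if it induces a connected subgraph. Paths in a PTN may repeat stations.

A *fare structure* $p$ assigns a price $p(W)\ge0$ to every path $W$. It is *symmetric* if every path has the same price as its reverse. A *ticket* of $W$ is a sequence of paths $(H_1,\dots,H_m)$ such that $W$ is a concatenation $W_1+\dots+W_m$ in which each $W_i$ is a subpath of $H_i$. Its price is $\sum_i p(H_i)$. The ticket $(W)$ is the *standard ticket*. The *combination* of fare structures $q_1,\dots,q_s$ is $q(W)=\min_j q_j(W)$.

**Definition 1.** For stations $x\ne y$, the *cheapest ticket price* $\pi_p(x,y)$ is the infimum of the prices of all tickets of $x$-$y$-paths. The infimum over standard tickets only is denoted by $\hat\pi_p(x,y)$. We set $\pi_p(x,x)=0$.

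Given a pseudometric, $\operatorname{diam}X$ is the largest distance between two elements of $X$, and $B(x,r)$ is the closed ball of radius $r$ around $x$. The diameter of a path is that of its set of stations.

**Lemma 2.** *Let $p$ be symmetric. Then $\pi_p$ is a pseudometric with the following properties.*

- *Every ticket of a path $W$ costs at least $\operatorname{diam}W$.*
- *Any two stations $x,y$ are joined by a path $W$ with $\operatorname{diam}W=\pi_p(x,y)$. In particular, all balls are connected.*

*Proof.* Tickets can be reversed and concatenated, so $\pi_p$ is a pseudometric. From a ticket of $W$ we get a ticket of any subpath by omitting some of the $H_i$. This proves the first property. Hence there are $x$-$y$-paths with diameter arbitrarily close to $\pi_p(x,y)$. Only finitely many diameters occur, so the value is attained. Such a path lies in $B(x,\pi_p(x,y))$. ∎

**Example 3.** Take a line with $n$ edges, and let a path with $l$ edges cost $\sqrt l$. Neighboring stations have cheapest ticket price $1$, and the two ends have price $\sqrt n$. So no choice of edge lengths on this line reproduces $\pi_p$ within a factor smaller than $\sqrt n$.

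**Definition 4.** Let $\mathcal Z$ be a family of nonempty connected sets of stations, called *zones*, with $V\in\mathcal Z$. Suppose that any two zones are disjoint or one contains the other. Let the zones have nonnegative prices that are increasing with respect to inclusion. The *nested zone tariff* charges for a path the price of the smallest zone containing all its stations.

Recall from [SU21] that the *no-stopover property* means that splitting a ticket never saves money. The *no-elongation property* means that a subpath never costs more than the whole path.

**Lemma 5.** *A nested zone tariff has the no-stopover and the no-elongation property. If $q$ is a combination of nested zone tariffs, then $\hat\pi_q(x,y)$ is the smallest price of a zone containing $x$ and $y$.*

*Proof.* A zone containing a path contains its subpaths. Zones containing $W_1$ and $W_2$ share a station if $W_1+W_2$ is a path, so the larger one contains $W_1+W_2$. The last claim holds because zones are connected. ∎

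**Definition 6.** A fare structure $q$ *approximates* $p$ *within the factor* $\beta$ if
$$\pi_p(x,y)\le\pi_q(x,y)\le\hat\pi_q(x,y)\le\beta\,\pi_p(x,y)\qquad\text{for all stations }x\neq y.$$

Thus a single ticket of $q$ is always within the factor $\beta$ of the old cheapest price, and no splitting or elongation undercuts that price.

## 3 Colorings of Regions

### 3.1 General Properties of Colorings

All families of sets below are finite, consist of nonempty sets, and may contain a set more than once. Diameters always refer to a given pseudometric on the vertices, which need not be related to the edges.

**Definition 7.** Let a graph $H$ and a pseudometric on $V(H)$ be given.

- An *$r$-region* is a connected set of diameter at most $r$.
- A *$\Delta$-group* is a family whose union has diameter at most $\Delta$.
- A *cluster* of a family is the union of the members in one component of its intersection graph.
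- A *$(\Delta,s)$-coloring* of a family gives each member one of $s$ colors so that every *monochromatic cluster*, i.e., every cluster of a color class, has diameter at most $\Delta$.

For $\alpha\ge1$, the graph $H$ is *$(\alpha,s)$-colorable* if, for every pseudometric and every $r>0$, every family of $r$-regions has an $(\alpha r,s)$-coloring.

**Lemma 8.**

(a) *If every member of a family is replaced by a superset, then a $(\Delta,s)$-coloring of the supersets is one of the original family.*

(b) *Every cluster of a union of $m$ $\Delta$-groups has diameter at most $m\Delta$.*

(c) *Let $\mathcal B$ have a $(\Delta,s)$-coloring, and add $m\ge1$ $\Delta$-groups to it. Giving each group a new color yields a $(\Delta,s+m)$-coloring. Any extension with the old colors is a $(3m\Delta,s)$-coloring.*

(d) *Let $\mathcal B$ have a $(\Delta,s)$-coloring, and let $\mathcal A$ be another family. For $R\in\mathcal A$, let $R^*$ be the union of $R$ and all monochromatic clusters of $\mathcal B$ that meet $R$. A $(\Delta',s)$-coloring of the sets $R^*$ extends the coloring of $\mathcal B$ to a $(\max\{\Delta,\Delta'\},s)$-coloring of $\mathcal A\cup\mathcal B$.*

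(e) *Let $\mathcal R$ be a family of $r$-regions that all meet a set $X$. For $R\in\mathcal R$, let $R^+$ be the union of the members meeting $R$, which is a $3r$-region. A $(\Delta,s)$-coloring of the sets $R^+\cap X$ yields a $(\Delta+2r,s)$-coloring of $\mathcal R$.*

*Proof.* (a) Every monochromatic cluster lies in a monochromatic cluster of the supersets.

(b) Within the cluster, take the union of the members from each group. These are at most $m$ sets of diameter at most $\Delta$, and their intersection graph is connected.

(c) The first claim is clear. For the second, enlarge every added member by the monochromatic clusters of $\mathcal B$ that it meets. This gives $m$ $3\Delta$-groups. Now apply (b) and (d).

(d) Consider a monochromatic cluster with a member from $\mathcal A$. Each of its members from $\mathcal B$ lies in $R^*$ for one of its members $R\in\mathcal A$. If $R_1,R_2\in\mathcal A$ intersect, or meet the same monochromatic cluster of $\mathcal B$, then $R_1^*$ and $R_2^*$ intersect. So the cluster lies in a monochromatic cluster of the sets $R^*$.

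(e) If $R_1$ and $R_2$ intersect, then $R_1^+\cap X$ and $R_2^+\cap X$ both contain $R_1\cap X\neq\emptyset$. Moreover, every vertex of $R$ is within distance $r$ of $R^+\cap X$. ∎

### 3.2 From Colorings to Nested Zone Tariffs

Let the PTN be $(\alpha,s)$-colorable, and let $p$ be symmetric. We measure distances by $\pi_p$. Let $\delta$ be its smallest positive value; if there is none, the single zone $V$ with price $0$ reproduces $\pi_p$. Put $m=\lceil\log_2(4\alpha+2)\rceil$.

Algorithm 1 merges colorings at different scales. This way of turning covers into hierarchies is standard, see [LS05].

> **Algorithm 1:** Constructing $s$ nested zone tariffs.
>
> **Input:** PTN, prices $\pi_p$, offset $\mu\in\{0,\dots,m-1\}$
>
> 1. For $j=1,\dots,s$, let $E_j$ be the set of edges $\{u,v\}$ with $\pi_p(u,v)=0$. Let $\mathcal Z_j$ consist of $V$ and the components of $(V,E_j)$.
> 2. For $r=2^\mu\delta,\ 2^{\mu+m}\delta,\ 2^{\mu+2m}\delta,\dots$, as long as $r<\operatorname{diam}V$:
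>    - Find a $(4\alpha r,s)$-coloring of the balls $B(x,2r)$, $x\in V$.
>    - If $B(x,2r)$ has color $j$, add to $E_j$ all edges with both ends in $B(x,r)$.
>    - For all $j$, add the components of $(V,E_j)$ to $\mathcal Z_j$.
> 3. Return $\mathcal Z_1,\dots,\mathcal Z_s$, where every zone $Z$ has the price $\operatorname{diam}Z$.

**Theorem 9.** *On an $(\alpha,s)$-colorable PTN, every symmetric fare structure $p$ is approximated*

- *within $\beta=8\alpha+4$ by a combination of $sm$ nested zone tariffs, and*
- *within $\beta=2(4\alpha+2)^2$ by a combination of $s$ nested zone tariffs.*

*In both cases, the combination $q$ also satisfies $q(W)\le\beta\,p(W)$ for every path $W$.*

*Proof.* By Lemma 2, the balls $B(x,2r)$ are $4r$-regions, so the colorings exist. Each $E_j$ only grows, so each $\mathcal Z_j$ defines a nested zone tariff.

We claim that the components of $(V,E_j)$ have diameter at most $r$ before the step for $r$, and at most $(4\alpha+2)r$ after it. Initially they have diameter $0$. Since $2^m\ge4\alpha+2$, it suffices to derive the second bound from the first.

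For each cluster of color $j$, define its *core* as the union of the balls $B(x,r)$ for which $B(x,2r)$ is one of its members. A core has diameter at most $4\alpha r$. Two cores of color $j$ are more than $r$ apart, since otherwise two of their large balls would intersect. So an old component meets at most one core. Every new edge lies in a core. A new component therefore consists of old components that all meet the same core. Its diameter is at most $4\alpha r+2r$, as claimed.

Let $q$ be the combination of the tariffs for all $m$ offsets, and let $W$ be a path of diameter $D$. By the choice of prices, $q(W)\ge D$. If $D=0$, then $q(W)=0$. Otherwise, let $r$ be the smallest number $2^i\delta$ with $i\ge0$ and $r\ge D$, so that $r<2D$. If $r\ge\operatorname{diam}V$, then $q(W)\le r$. If not, some run processes $r$. As $W$ lies in the ball of radius $r$ around its first station, all its edges enter one set $E_j$. In either case $q(W)\le(4\alpha+2)r$, and thus
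$$\operatorname{diam}W\le q(W)\le\beta\operatorname{diam}W \tag{1}$$
with $\beta=8\alpha+4$. If only the offset $0$ is used, we choose $r=2^{im}\delta$ instead. Then $r<2^mD\le2(4\alpha+2)D$, which gives (1) with the second factor.

The left inequality of (1) and the triangle inequality give $\pi_p\le\pi_q$. The right inequality and Lemma 2 give $\hat\pi_q\le\beta\pi_p$ and $q(W)\le\beta p(W)$. ∎

## 4 Networks without a Clique Minor

By the graph minor structure theorem, such networks are glued along a tree from graphs that are almost embedded in a surface. We treat surfaces, the gluing, and the non-embedded parts in turn.

### 4.1 Networks on Surfaces

A graph of Euler genus $g$ has no $K_{3,2g+3}$ minor. The first bound below uses the repeated breadth-first search of [KPR93], which is applied to regions in [Lee17, ABD+26]. The second follows the approach to planar graphs in [FP21, JL22, BBE+24].

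**Lemma 10.** *A graph without a $K_{3,t}$ minor is $(24,8t)$-colorable and $(506t^2,3)$-colorable.*

*Proof.* Call a family of regions *$m$-anchored* if there are $m$ pairwise disjoint connected sets, the *anchors*, such that every member avoids all anchors and has a neighbor in each. A $3$-anchored family has no $t$ pairwise disjoint members. Hence it has fewer than $t$ members such that every member meets one of them.

Components of the intersection graph can be colored separately. So consider an $m$-anchored family of $r$-regions with a connected intersection graph. Divide it into *layers* $0,1,2,\dots$ according to the distance from a fixed member in that graph. Members whose layers differ by at least two are disjoint. The union $U_\ell$ of the layers $0,\dots,\ell$ is connected and has diameter at most $(2\ell+1)r$.

Let $R$ be in layer $\ell\ge2$. It meets a member $R_1$ of layer $\ell-1$, which meets $U_{\ell-2}$. Add to $R$ a path in $R_1$ that starts in $R$ and stops just before it first enters $U_{\ell-2}$. We say that $R$ is *extended through $R_1$ towards $U_{\ell-2}$*. This turns layer $\ell$ into an $(m+1)$-anchored family of $2r$-regions.

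*First bound.* We show that an $m$-anchored family of $r$-regions has a $(3\cdot2^{3-m}r,\,2^{3-m}t)$-coloring for $m=3,2,1,0$. For $m=3$, the family splits into fewer than $t$ $3r$-groups. For $m<3$, layers $0$ and $1$ are $3r$-groups. Every other layer is extended and colored by induction. Even and odd layers receive disjoint sets of colors. The case $m=0$ is the first bound.

*Second bound.* We first show that in a $1$-anchored family of $r$-regions, every cluster $C$ of a single layer $\ell$ has diameter at most $11tr$. This is clear for $\ell\le3$.

For $\ell\ge4$ and every member $R$ of $C$, choose $R_1,R_2,R_3$ in layers $\ell-1,\ell-2,\ell-3$ such that consecutive sets in $R,R_1,R_2,R_3$ intersect. Extend $R_2$ through $R_1$ towards $C$, and through $R_3$ towards $U_{\ell-4}$. The resulting $3r$-regions $Q_R$ are $3$-anchored by the old anchor, $C$, and $U_{\ell-4}$. Choose fewer than $t$ of them such that every $Q_R$ meets a chosen one. Since $\operatorname{diam}(R\cup Q_R)\le4r$, the members of $C$ split into fewer than $t$ $11r$-groups. Lemma 8(b) gives the claim. Coloring by the parity of the layer now yields:

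$$\text{Every 1-anchored family of $r$-regions has an $(11tr,2)$-coloring.}\tag{2}$$

Now take an arbitrary family of $r$-regions with its layers. Layer $\ell$ will use the two colors $\ell$ and $\ell+1$ modulo $3$. By extension and (2), every even layer has a $(22tr,2)$-coloring.

For $R$ in an odd layer $\ell$, let $R^*$ be the union of $R$ and the monochromatic clusters of layers $\ell-1$ and $\ell+1$ that meet $R$. For $\ell=1$, the sets $R^*$ lie in $U_2$ and may be colored arbitrarily. For $\ell\ge3$, each $R^*$ avoids $U_{\ell-3}$ and contains a member of layer $\ell-1$. Extend it through a member of layer $\ell-2$ towards $U_{\ell-3}$. This gives a $1$-anchored family of $(44t+2)r$-regions, which has a $(506t^2r,2)$-coloring by (2). Give $R$ the color of its extended set.

Each color is missing from every third layer. So a monochromatic cluster lies in two consecutive layers, and Lemma 8(a) and (d) bound its diameter by $506t^2r$. ∎

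### 4.2 Networks Glued along a Tree

Consider a tree decomposition of a graph, with a rooted tree $T$ and bags $V_z$. For a node $z$ other than the root, the *adhesion set* $A_z$ is the intersection of $V_z$ with the bag of the parent of $z$.

The nodes whose bags meet a connected set $R$ form a subtree. We denote its highest node by $\operatorname{top}(R)$. We use two standard facts.

- If two connected sets intersect, then one top is an ancestor of the other, or the tops are equal.
- A connected set that meets a bag inside and a bag outside the subtree rooted at $z$ meets $A_z$.

The next proof reduces the size of the adhesion sets one step at a time. For shortest path metrics, inductions of this kind appear in [FFI+24, CF25] with many colors and in [BBE+24, Liu25, Dis23] with few colors.

**Lemma 11.** *Let $r>0$, $w\ge1$, $\alpha\ge1$ and $s\ge2$. Suppose that*

1. *every adhesion set is covered by $w$ sets of diameter at most $4r$, and*
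2. *for every $r'\ge r$, every family of $r'$-regions that meet a common bag has an $(\alpha r',s)$-coloring.*

*Then every family of $r$-regions has a $(\max\{\alpha,18\}\,r,\ s+w(w+1))$-coloring and an $(\alpha(111w^2)^w r,\ s)$-coloring.*

*Proof.* A *piece of width $j$* is a subtree $S$ of $T$ together with a family $\mathcal S$ of regions whose tops lie in $S$, such that the following holds. For every $z\in S$ other than the highest node $z_0$ of $S$, the set $A_z\cap\bigcup\mathcal S$ is covered by $j$ sets of diameter at most $4r$.

Put $\alpha_0=\alpha$ and $\alpha_j=111j^2\alpha_{j-1}$. We show by induction on $j$ that, if $\mathcal S$ consists of $r'$-regions with $r'\ge r$, then it has a $(\max\{\alpha,18\}r',\,s+j(j+1))$-coloring and an $(\alpha_jr',s)$-coloring. The lemma is the case $S=T$, $j=w$.

For $j=0$, members with different tops are disjoint. Otherwise, the one with the higher top would meet the adhesion set at the lower top. So assumption 2 applies. Now let $j\ge1$.

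*Centers.* We select nodes of $S$ as *centers*, from the top down, and attach a vertex set $L_c$ to each center $c$. The node $z_0$ is a center with $L_{z_0}=\emptyset$. Let $z$ be another node of $S$, and let $c$ be the nearest center strictly above it. If $A_z\cap L_c=\emptyset$, then $z$ becomes a center, called a *successor* of $c$. For a center $c\ne z_0$, we define:

- $K_c$ is the union of the members of $\mathcal S$ that meet $A_c$;
- $\mathcal N_c$ consists of the members that meet $K_c$ and have their top at or below $c$;
- $L_c=K_c\cup\bigcup\mathcal N_c$.

We also put $\mathcal N_{z_0}=\emptyset$. Let $S_c$ be the subtree of those nodes of $S$ for which $c$ is the nearest center at or above them. Let $\mathcal S_c$ consist of the members with top in $S_c$.

We have $\mathcal N_c\subseteq\mathcal S_c$. Indeed, suppose that a member of $\mathcal N_c$ has its top at or below a successor $c'$. It intersects a member that meets $A_c$, and that member then also meets $A_{c'}$. This contradicts $A_{c'}\cap L_c=\emptyset$.

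Let $\mathcal M_c$ consist of the members of $\mathcal S_c\setminus\mathcal N_c$ that have a vertex within distance $4r$ of $L_c$. Put $\mathcal I_c=\mathcal S_c\setminus(\mathcal N_c\cup\mathcal M_c)$. We need three observations.

(i) *Let $R\in\mathcal S_c$ and $R'\in\mathcal S_{c'}$ intersect, where $c\ne c'$ and $\operatorname{top}(R)$ is above $\operatorname{top}(R')$. Then $c'$ is a successor of $c$, $R'\in\mathcal N_{c'}$, and $R\notin\mathcal N_c$.*

The top of $R$ is strictly above $c'$, so $R$ meets $A_{c'}$. Hence $R\subseteq K_{c'}$ and $R'\in\mathcal N_{c'}$. Let $c'$ be a successor of $c''$. As $A_{c'}$ avoids $L_{c''}$, we have $R\not\subseteq L_{c''}$. If $c''\ne c$, then $R$ would meet $A_{c''}$ and lie in $L_{c''}$. Thus $c''=c$, and $R\notin\mathcal N_c$.

(ii) *The family $\mathcal N_c\cup\mathcal M_c$ splits into $j$ $18r'$-groups.*

For $c=z_0$ it is empty. Otherwise, every vertex of $L_c$ is within $2r'$ of $A_c\cap\bigcup\mathcal S$. So each member lies within distance $3r'+4r$ of a single vertex of that set. Group the members by a covering set that contains this vertex. Each group has diameter at most $2(3r'+4r)+4r\le18r'$.

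(iii) *The pair $(S_c,\mathcal I_c)$ is a piece of width $j-1$.*

For $z\in S_c\setminus\{c\}$, the set $A_z$ contains a vertex of $L_c$. A covering set containing this vertex is disjoint from all members of $\mathcal I_c$.

*First coloring.* Color all families $\mathcal I_c$ by induction, using the same $s+(j-1)j$ colors. By (i), members of different families $\mathcal I_c$ are disjoint. Give each group from (ii) one of $2j$ new colors, determined by its index and by the parity of the number of centers above $c$. By (i), different groups of the same color have disjoint unions. We have used $s+j(j+1)$ colors.

*Second coloring.* Give color $1$ to all families $\mathcal N_c$ and color $2$ to all families $\mathcal M_c$. By (ii) and Lemma 8(b), the clusters of each $\mathcal N_c$ have diameter at most $18jr'$.

For $R\in\mathcal I_c$, let $R^*$ be the union of $R$ and those clusters of the families $\mathcal N_{c'}$, for successors $c'$ of $c$, that meet $R$. This is a $37jr'$-region. The added vertices occur only in bags at or below successors that lie below $\operatorname{top}(R)$. Hence the top is unchanged, and the sets $R^*$ still form a piece of width $j-1$ on $S_c$. By induction they have a $(\Delta,s)$-coloring with $\Delta=37j\alpha_{j-1}r'$. Give $R$ the color of $R^*$.

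The families
$$\mathcal F_c=\mathcal M_c\cup\mathcal I_c\cup\bigcup_{c'\text{ successor of }c}\mathcal N_{c'}$$
partition $\mathcal S$. Two intersecting members of the same color lie in the same $\mathcal F_c$. For members of different families $\mathcal S_c$, this follows from (i). Within $\mathcal S_c$, any member that meets a member of $\mathcal N_c$ lies in $\mathcal N_c$ or has color $2$.

By (i), members of $\mathcal N_{c'}$ for different successors $c'$ are disjoint. So Lemma 8(d) shows that we have a $(\Delta,s)$-coloring of $\mathcal F_c\setminus\mathcal M_c$. By (ii) and Lemma 8(c), the monochromatic clusters of $\mathcal F_c$ have diameter at most $3j\Delta=\alpha_jr'$. ∎

### 4.3 Networks with Vortices

**Definition 12.** A graph $H$ is *$k$-near-embeddable*, for $k\ge1$, if there is a set $A$ of at most $k$ vertices such that $H-A=H_0\cup H_1\cup\dots\cup H_b$ with $b\le k$ and the following properties.

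- $H_0$ is embedded in a surface $\Sigma$ and meets its boundary only in vertices. The surface arises from a closed connected surface of Euler genus at most $k$ by removing the interiors of $b$ disjoint discs.
- The *vortices* $H_1,\dots,H_b$ are pairwise disjoint. The vertices shared by $H_i$ and $H_0$ are those on the $i$th boundary circle.
- These vertices can be listed along the circle as $x_1,\dots,x_l$ so that $H_i$ has a path decomposition $(C_{x_1},\dots,C_{x_l})$ with $x_j\in C_{x_j}$ and $|C_{x_j}|\le k$.

Let $X$ consist of $A$ and all vertices of vortices. A region may leave a vortex and return to it far away, so the path decompositions alone do not help. However, two such excursions that interleave must usually intersect, and then their ends are close. We use this to build a new tree decomposition.

**Lemma 13.** *Let $H$ be $k$-near-embeddable, and let $\mathcal R$ be a family of $r$-regions that meet $X$. The sets $R\cap X$, $R\in\mathcal R$, have an $(18r,O(k^2))$-coloring and a $((2k)^{O(k)}r,2)$-coloring.*

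*Proof.* *Cutting the surface.* An *arc* is a simple path in $H_0$ that joins two different boundary vertices, has no other boundary vertex, and lies in a member of $\mathcal R$. Choose a maximal set of pairwise disjoint arcs $Q_1,\dots,Q_m$ such that cutting $\Sigma$ along them leaves a connected surface $\Sigma'$. Each cut raises the Euler characteristic by one, and a connected surface with nonempty boundary has Euler characteristic at most one. So $m\le2k$.

Call a member *exceptional* if it meets $A$, some $Q_i$, or $C_x$ for an end $x$ of some $Q_i$. The exceptional members form $O(k^2)$ $3r$-groups. By Lemma 8(c), it suffices to treat the family $\mathcal R'$ of the other members. Put $Y=X\cap\bigcup\mathcal R'$.

List the boundary vertices other than the ends of the $Q_i$ as $y_1,\dots,y_N$, one boundary circle of $\Sigma'$ after another. On an uncut circle, use the order of its path decomposition. On any other circle, use the cyclic order, starting at a copy of some $Q_i$.

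For $u\in Y$, the vertices $x$ with $u\in C_x$ are consecutive on an original circle and include no end of a $Q_i$. Therefore $I_u=\{i:u\in C_{y_i}\}$ is a nonempty interval.

A pair $(i,j)$ with $i<j$ is a *chord* if $y_i$ and $y_j$ are the ends of an arc lying in a member of $\mathcal R'$. We claim:

$$\text{If $(i,j),(i',j')$ are chords with $i\le i'\le j\le j'$, then $y_{i'},y_{j'}\in B(y_j,2r)$.}\tag{3}$$

It suffices to show that the two arcs intersect, and we may assume $i<i'<j<j'$. By maximality, each of them separates $\Sigma'$. An arc between different boundary circles does not separate. So each arc has both ends on one circle, and by the order of the list all four ends lie on the same circle. They alternate on it. Hence $y_{i'}$ and $y_{j'}$ lie on different sides of the first arc, which proves (3).

Let $J$ be the graph on $Y$ in which two vertices are adjacent if they lie in a common set $C_{y_i}$ or are the ends of a chord. A simple path in $R\in\mathcal R'$ between vertices of $X$ consists of vortex edges and arcs. So $R\cap X$ is an $r$-region of $J$.

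*Splitting intervals.* For an interval $I=[a,e]\subseteq[1,N]$, define
$$\operatorname{left}(I)=\{y_j: j\in I,\ (i,j)\text{ is a chord for some }i<a\},$$
$$\operatorname{right}(I)=\{y_i: i\in I,\ (i,j)\text{ is a chord for some }j>e\}.$$
Call $I$ *good* if both sets are empty or have diameter at most $4r$. The interval $[1,N]$ and all singletons are good. We show that a good interval with $a<e$ splits into two good intervals.

If there is no chord $(i,j)$ with $i\le a<j\le e$, then $\{a\}$ and $[a+1,e]$ are good. Otherwise, choose such a chord with $j$ maximal. Put $f=\min\{j,e-1\}$, $I_1=[a,f]$ and $I_2=[f+1,e]$. Clearly $\operatorname{left}(I_1)\subseteq\operatorname{left}(I)$ and $\operatorname{right}(I_2)\subseteq\operatorname{right}(I)$.

Every chord $(i',j')$ with $i'\in I_1$ and $j'>f$ satisfies $i\le i'\le j\le j'$. By (3), both its ends lie in $B(y_j,2r)$. This bounds $\operatorname{right}(I_1)$. If $j=e$, then $I_2$ is a singleton. If $j<e$, then by the maximality of $j$ every chord entering $I_2$ from the left starts in $I_1$. This bounds $\operatorname{left}(I_2)$.

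*The tree decomposition.* Repeated splitting gives a binary tree of good intervals with leaves $1,\dots,N$. For $u\in Y$, let $T_u$ be the union of the following tree paths:

- the paths between any two, possibly equal, leaves in $I_u$;
- if $u=y_i$, then for every chord with ends $i$ and $j$, the path from leaf $i$ to the lowest common ancestor of $i$ and $j$.

Each $T_u$ is a subtree, and adjacent vertices of $J$ have intersecting subtrees. Putting $u$ into the bags of the nodes of $T_u$ thus gives a tree decomposition of $J$.

The bag of leaf $i$ lies in $C_{y_i}$. If $u$ is in the bag of an inner node, then one of the paths above contains the edge from that node to a child $I=[a,e]$. Then $I_u$ meets both $I$ and its complement, or $u$ is the inner end of a chord leaving $I$. So
$$u\in C_{y_a}\cup C_{y_e}\cup\operatorname{left}(I)\cup\operatorname{right}(I).$$
Every bag is therefore covered by $w=4k+4$ sets of diameter at most $4r$.

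For $r'\ge r$, a family of $r'$-regions meeting a common bag splits into $w$ $6r'$-groups. By Lemma 8(b), the assumptions of Lemma 11 hold both with $(\alpha,s)=(6,w)$ and with $(\alpha,s)=(6w,2)$. The first choice gives the first coloring, and the second choice gives the second. ∎

**Corollary 14.** *A $k$-near-embeddable graph is $(56,O(k^2))$-colorable and $((2k)^{O(k)},3)$-colorable.*

*Proof.* By Lemmas 13 and 8(e), every family of $r$-regions meeting $X$ has a $(56r,O(k^2))$-coloring and a $((2k)^{O(k)}r,2)$-coloring.

Split a given family into the members $\mathcal A$ that meet $X$ and the rest $\mathcal B$. The members of $\mathcal B$ are regions of $H_0$, so Lemma 10 applies to them with $t=2k+3$. For the first bound, use disjoint sets of colors for $\mathcal A$ and $\mathcal B$. For the second, color $\mathcal B$ with three colors and apply Lemma 8(d). This is possible because the sets $R^*$ are $O(k^2r)$-regions that meet $X$. ∎

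### 4.4 The General Case

The *torso* of a bag is the subgraph it induces, with each adhesion set to a neighboring bag made a clique. We use the polynomial version of the structure theorem of Robertson and Seymour.

**Theorem 15** (Gorsky, Seweryn and Wiederrecht [GSW25, Theorem 1.1]). *For $h\ge5$ there is $k=h^{O(1)}$ such that every graph without a $K_h$ minor has a tree decomposition whose adhesion sets have size at most $k$ and whose torsos are $k$-near-embeddable.*

The theorem is stated there in terms of clique-sums. The adhesion sets are the cliques used in these sums, and cliques in near-embeddable graphs have polynomial size [JW13].

**Theorem 16.** *For $h\ge5$, every graph without a $K_h$ minor is $(170,h^{O(1)})$-colorable and $(2^{h^{O(1)}},3)$-colorable.*

*Proof.* Take the decomposition of Theorem 15. Assumption 1 of Lemma 11 holds with $w=k$, using singletons.

Consider a family of $r'$-regions meeting a bag $V_z$. The intersection of a connected set with $V_z$ is connected in the torso. So the sets $R^+\cap V_z$ of Lemma 8(e) are $3r'$-regions of the torso. By Corollary 14 and Lemma 8(e), assumption 2 holds with $(\alpha,s)=(3\cdot56+2,\,O(k^2))$ and with $(\alpha,s)=((2k)^{O(k)},3)$. Apply the first conclusion of Lemma 11 to the first pair and the second conclusion to the second. ∎

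## 5 Combinations of Nested Zone Tariffs

### 5.1 Approximating Symmetric Fare Structures

**Theorem 17.** *Let $h\ge5$, and let $p$ be a symmetric fare structure on a PTN without a $K_h$ minor. Then $p$ is approximated*

1. *within $\beta=2^{h^{O(1)}}$ by a combination of three nested zone tariffs,*
2. *within $\beta=1364$ by a combination of $h^{O(1)}$ nested zone tariffs,*
3. *within $\beta=196$ by a combination of $168$ nested zone tariffs if the PTN is planar.*

*In each case, no path costs more than $\beta$ times its price under $p$.*

*Proof.* The first two statements follow from Theorems 9 and 16. A planar graph has no $K_{3,3}$ minor, so it is $(24,24)$-colorable by Lemma 10. Theorem 9 with $m=7$ gives the third statement. ∎

**Corollary 18.** *Let $p$ be a symmetric fare structure on a PTN without a $K_h$ minor, $h\ge5$.*

- *The cheapest ticket prices are determined within the factor $1364$ by a table of $h^{O(1)}|V|$ numbers.*
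- *If the PTN is planar and the prices $\pi_p$ are given as rational numbers, then tariffs as in statements 1 and 3 of Theorem 17 can be computed in polynomial time.*

*Proof.* A nested zone tariff has fewer than $2|V|$ zones and can be stored as a tree. By Lemma 5, these trees determine $\hat\pi_q$. For a planar PTN, Algorithm 1 needs only the colorings of Lemma 10, which are found by graph searches and greedy choices. The number of scales is polynomial in the input length. ∎

The construction needs $\pi_p$ as input, so it does not avoid the NP-hardness shown in [SU21].

### 5.2 Lower Bounds

**Theorem 19.**

1. *On the $n\times n$ grid, $n\ge2$, let a path cost its number of edges. A combination of two nested zone tariffs cannot approximate this fare structure within a factor smaller than $(n-1)/2$.*
2. *Let $\beta\ge1$ be an integer. Every PTN with a $K_h$ minor has a symmetric fare structure whose approximation within the factor $\beta$ requires at least $\frac12\lfloor h^{1/(2\beta+2)}\rfloor$ nested zone tariffs.*

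*Proof.* Suppose that a combination approximates $p$ within $\beta$, and fix $c\ge0$. Write $x\sim_jy$ if $x=y$ or if both stations lie in a zone of the $j$th tariff with price at most $c$. This is an equivalence relation. By Lemma 5, $x\sim_jy$ implies $\pi_p(x,y)\le c$. Conversely, $\beta\pi_p(x,y)\le c$ implies $x\sim_jy$ for some $j$.

For the first statement, take $c=2\beta$. Any two corners of a unit square are related by $\sim_1$ or $\sim_2$. Then all four are related by the same relation. Indeed, if $x\not\sim_1y$, then $x\sim_2y$, and every other corner is $\sim_2$-related to $x$ or $y$. Color the square by such a relation. By the Hex theorem [Gal79], there is a sequence of squares of one color, with consecutive squares sharing a corner, that joins opposite sides of the grid. All their corners are equivalent, so $n-1\le2\beta$.

For the second statement, put $d=\lfloor h^{1/(2\beta+2)}\rfloor$; we may assume $d\ge3$. By [ES63], there is a connected $d$-regular graph $\Gamma$ of girth at least $2\beta+2$ with at most $d^{2\beta+2}\le h$ vertices. It is a minor of the PTN. Give length $0$ to the edges inside its branch sets, length $1$ to one edge for each edge of $\Gamma$, and length $h$ to all other edges. Let $p$ be the length of a path, and pick one station in every branch set. On these stations, $\pi_p$ is the distance in $\Gamma$.

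Take $c=\beta$. The ends of every edge of $\Gamma$ are equivalent in some tariff. Each equivalence class of picked stations lies in a ball of radius $\beta$ in $\Gamma$, and hence induces a forest. So one tariff accounts for fewer than $|V(\Gamma)|$ of the $d|V(\Gamma)|/2$ edges. ∎

Hence a class of PTNs admits a bounded number of tariffs with a bounded factor, for all symmetric fare structures, if and only if it excludes some clique as a minor.

### 5.3 Region Intersection Graphs

A *region intersection graph* $\Gamma$ over a graph $G$ is the intersection graph of a finite family of connected sets in $G$. Given positive vertex weights $\omega$, an edge $\{u,v\}$ of $\Gamma$ has length $(\omega(u)+\omega(v))/2$. One may think of the regions as flat-rate passes and of the weights as their prices. Balls and diameters in the following statement refer to distances in $\Gamma$.

**Corollary 20.** *Let $\Gamma$ be a connected, positively vertex-weighted region intersection graph over a graph without a $K_h$ minor, $h\ge5$. For every $r>0$, there are two covers of $V(\Gamma)$, each containing every ball of radius $r$ in one of its sets, such that*

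1. *in the first, the sets have diameter at most $2^{h^{O(1)}}r$, and every vertex lies in at most three sets;*
2. *in the second, the sets have diameter at most $682r$, and every vertex lies in $h^{O(1)}$ sets.*

*In particular, these graphs have Assouad–Nagata dimension at most $2$. Moreover, for every $\Delta>0$ there is a random partition into sets of diameter at most $\Delta$ in which each ball of radius $\gamma\Delta$, $0\le\gamma\le1/2728$, lies in one set with probability at least $e^{-O(\gamma\log h)}$.*

*Proof.* We may assume that the regions cover $G$. For distinct $x,y\in V(G)$, let $d(x,y)$ be the smallest total vertex weight of a path in $\Gamma$ from a region containing $x$ to one containing $y$. With $d(x,x)=0$, this is a metric.

A vertex of weight more than $2r$ lies in no ball of radius $r$ except its own, which is a singleton. We cover it by that singleton. For any other vertex $u$, let $R_u$ be the union of the regions in $B_\Gamma(u,r)$. This is a $4r$-region of $G$ with respect to $d$.

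Take a $(4\alpha r,s)$-coloring of the sets $R_u$. For every monochromatic cluster, put the union of the corresponding balls $B_\Gamma(u,r)$ into the cover. These sets have diameter at most $4\alpha r+2r$ in $\Gamma$, and sets of the same color are disjoint. Theorem 16 now gives both covers.

Statement 1 is one of the equivalent definitions of Assouad–Nagata dimension at most $2$. For the last claim, we use [CF25, Theorem 4]. It starts from a cover by sets of diameter at most $\Delta$ that contains every ball of radius $\Delta/b$ and covers each vertex at most $s$ times. It yields such a random partition for $\gamma\le1/(4b)$, with probability at least $e^{-O(\gamma b\log s)}$. Apply it with $b=682$ and $s=h^{O(1)}$. ∎

Both bounds are optimal, since every graph is a region intersection graph over its subdivision. Grids have dimension $2$, and expanders on fewer than $h$ vertices require padding parameter $\Omega(\log h)$ [Bar96].

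## 6 Conclusion

On an undirected network without a $K_h$ minor, the cheapest ticket prices of any symmetric fare structure are close to those of a few nested zone tariffs. Three tariffs give a factor independent of the size of the network, and polynomially many in $h$ give an absolute constant. The only property of fares that the proofs use, beyond the triangle inequality and symmetry, is that a ticket is also valid for every part of its path.

Several questions remain. We do not know whether three tariffs can achieve a factor polynomial in $h$. For practice, the best factor on planar networks matters most, and it would be useful to measure it for real fare systems. A combination of tariffs need not have the no-stopover property, so one may ask for a similarly short description that does. Finally, our results do not cover prices that depend on the direction of travel.
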